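# A DEGREE THRESHOLD FOR THE CONVERGENCE OF INTERIOR TRUST REGION ITERATES ON CONVEX POLYNOMIALS SUBJECT TO BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li proved that the iterates of their interior trust region method converge if the scaled model Hessian is nonsingular at a limit point. We ask whether this hypothesis can be dropped for polynomials that are convex on the feasible box and have compact level sets. The method uses exact Hessians, and each step follows either the scaled gradient or the exact least-norm solution of the subproblem. In degree at most three the iterates always converge, along a path of finite length. In degree four this is false for every version that takes the Newton step when it is admissible. The version implemented by Coleman and Li, with step-back factors and initial radius at least 1/2, fails on a three-variable quartic from an open set of starting points. On a two-variable polynomial of degree ten, none of its infinite runs converges. On a polynomial of higher degree, every minimizer is a limit point for almost all starting points in an open set. All the examples have quadratic growth.

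**Key words.** trust region method, interior Newton method, convex polynomial, nonisolated minimizers

**AMS subject classifications.** 65K05, 90C25, 90C51

## 1. Introduction.

We study the iterates generated by the method of Coleman and Li [4] for the problem

$$\min f(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $l<u$ and bounds may be infinite. Throughout, $f$ is a polynomial that is convex on $\mathcal F$, and $\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact. The solution set is denoted by $\mathcal S$.

By Theorem 3.5 of [4], every limit point of the iterates lies in $\mathcal S$. Convergence of the whole sequence is obtained in Theorem 3.10(iv) of [4], under a nonsingularity hypothesis that excludes nonisolated minimizers.

Several results suggest that this hypothesis should be unnecessary here. Descent methods with an angle condition converge on analytic functions with compact level sets [1]. For Dikin's affine scaling there are convergence results on convex quadratics [14], and on convex functions whose Hessians satisfy an invariance condition [10]. Newton's method regularized by $\|\nabla f\|I$ converges quadratically near nonisolated minimizers of convex functions with an error bound [8]. The Coleman–Li model contains a componentwise form of that regularization.

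The closest negative results we know are the following. Heinkenschloss, Ulbrich, and Ulbrich [6] show that the Coleman–Li iteration can be slow at a degenerate solution. Rebjock and Boumal [11, 12] show that exact unconstrained trust region steps can leave a neighborhood of a nonisolated minimizer. They trace this to small negative eigenvalues of the Hessian, which convexity excludes. Bolte and Pauwels [3] construct a convex $C^k$ function whose Newton flow does not converge. It is built by interpolating infinitely many level sets and is not a polynomial.

We show that the answer depends on the degree. For the exact-step methods of §2, the iterates converge on every convex cubic (Theorem 3.4), without any nondegeneracy assumption and even if the rank of the Hessian drops at the solution. The reason is that the Hessians of a convex cubic on a bounded box are nonnegative combinations of finitely many fixed semidefinite matrices. For convex quartics the conclusion is false as soon as the method takes admissible Newton steps (Theorems 4.1 and 4.2). In higher degree the failure occurs with only two variables (Theorem 5.1), and the iterates can fill the solution set (Theorem 5.4).

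The method is recalled in §2. Cubics are treated in §3, quartics in §4, and higher degrees in §5.

We write $g=\nabla f$ and $H=\nabla^2f$, and $\|\cdot\|$ is the 2-norm. The subscript $k$ denotes evaluation at $x_k$ and is often omitted. The relation $a\lesssim b$ means $a\le\chi b$ for a constant $\chi$ independent of the current point and radius.

## 2. The interior trust region method.

Let $x\in\operatorname{int}(\mathcal F)$. The *selected bound* of $x_i$ is $l_i$ if $g_i\ge0$ and $u_i$ otherwise. If it is finite, let $v_i$ be $x_i$ minus that bound, and let $C_{ii}=|g_i|/|v_i|$. If it is infinite, let $|v_i|=1$ and $C_{ii}=0$. With $C$ diagonal, $D=\operatorname{diag}(|v|^{-1/2})$, and $M=H+C$, the subproblem is

$$\min\{\psi(s)=g^Ts+\tfrac12s^TMs:\ \|Ds\|\le\Delta\}.\tag{2.1}$$

Let $p$ be its solution. If there are several, we take the one with least $\|Dp\|$. Since $M\ge0$, either $p$ equals

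$$p(\lambda)=-(M+\lambda D^2)^{-1}g$$

for some $\lambda>0$ and $\|Dp\|=\Delta$, or $p=\lim_{\lambda\downarrow0}p(\lambda)$. If $M>0$, the *Newton step* is $-M^{-1}g$.

For a direction $d$, let $\tau^*$ minimize $\psi(\tau d)$ subject to $\|\tau Dd\|\le\Delta$ and $x+\tau d\in\mathcal F$. Set $\alpha^*[d]=\theta\tau^*d$. Here $\theta=1$ if $x+\tau^*d$ is strictly feasible. Otherwise the step-back factor satisfies $\theta\in[\theta_l,1)$ and $1-\theta=O(\|d\|)$, where $\theta_l\in(0,1)$ is fixed. One such choice is

$$\theta=\max\{\theta_l,1-\|d\|\}.\tag{2.2}$$

Algorithm 2 of [4] chooses a strictly feasible trial step $s$ satisfying condition (AS.4) there: $\|Ds\|\lesssim\Delta$, and $s$ attains a fixed fraction of the best decrease of $\psi$ along $-D^{-2}g$ in the feasible trust region. The step is accepted if

$$\rho^f=\frac{f(x+s)-f(x)+\frac12s^TCs}{\psi(s)}>\mu .$$

Thus $(\rho^f-1)\psi(s)$ is the second-order Taylor remainder of $f$.

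The radius rule has parameters $0<\mu<\eta<1$, $0<\gamma_1<1<\gamma_2$, and $\Lambda_l>0$. The next radius lies in $(0,\gamma_1\Delta]$ if $\rho^f\le\mu$, and in $[\gamma_1\Delta,\Delta]$ if $\mu<\rho^f<\eta$. If $\rho^f\ge\eta$, it lies in $[\gamma_1\Delta,\gamma_2\Delta]$ and may decrease only when $\Delta>\Lambda_l$. Hence

$$\Delta_k\ge\min\{\Delta_j,\gamma_1\Lambda_l\}\quad\text{if }\rho^f_j,\dots,\rho^f_{k-1}\ge\eta.\tag{2.3}$$

A run stops if $g_k=0$. Otherwise, Theorem 3.5 of [4] gives $D_k^{-1}g_k\to0$ under our assumptions. All limit points are then stationary, so by convexity

$$\operatorname{dist}(x_k,\mathcal S)\to0.\tag{2.4}$$

**Definition 2.1.** An instance of Algorithm 2 is an *exact-step method* if each trial step is $\alpha^*[p]$ or the Cauchy step $\alpha^*[-D^{-2}g]$. It *prefers Newton steps* if the trial step is the Newton step whenever that step exists, is strictly feasible, and lies inside the trust region.

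The *implemented method* [4, Figure 4.1] has both properties. It chooses $\alpha^*[p]$ if

$$\rho^c=\psi(\alpha^*[p])/\psi(\alpha^*[-D^{-2}g])>0.1,$$

and the Cauchy step otherwise. It has $\mu=1/4$, $\eta=3/4$, and $\gamma_1\Lambda_l=1/2$.

Our counterexamples share one form. We call a problem *regular* if $\mathcal F=\mathbb R^m\times[0,b]^d$, the polynomial $f(\xi,y)$ is convex on $\mathcal F$, $f(0,y)=0$, and $f(\xi,y)\gtrsim\|\xi\|^2$. Then $\mathcal S=\{0\}\times[0,b]^d$, level sets are compact, and $f$ grows quadratically away from $\mathcal S$.

The following observation lets us disregard the trust region in two constructions.

**Lemma 2.2.** *Fix a method that prefers Newton steps, and let $\Delta_*=\min\{\Delta_0,\gamma_1\Lambda_l\}$. Let $(\xi_k,y_k)$ be strictly feasible Newton iterates for $f$ on $\mathbb R^m\times[0,1]^d$. Suppose that each step has $\rho^f\ge\eta$, moves $\xi$ by at most $\Delta_*/2$, and moves each $y_i$ by at most the corresponding $|v_i|$. If $bd\le\Delta_*^2/2$, then the method, applied to $f(\xi,y/b)$ on $\mathbb R^m\times[0,b]^d$ from $(\xi_0,by_0)$, generates $(\xi_k,by_k)$.*

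*Proof.* Under this scaling $C$ transforms like $H$, so Newton iterates and $\rho^f$ are preserved. The scaled steps satisfy $\|Ds\|^2\le\Delta_*^2/4+bd<\Delta_*^2$. Now use (2.3) and induction. □

## 3. Convergence for convex cubics.

In this section $\deg f\le3$, so $H$ is affine and positive semidefinite on $\mathcal F$. Let $e(x)=f(x)-\min_{\mathcal F}f$. For $\bar x\in\mathcal S$, $x\in\mathcal F$, and $d=x-\bar x$, integration along the segment gives

$$e(x)=g(\bar x)^Td+\tfrac13d^TH(\bar x)d+\tfrac16d^TH(x)d,\tag{3.1}$$

$$g(x)=g(\bar x)+\tfrac12\big(H(\bar x)+H(x)\big)d.\tag{3.2}$$

All three terms in (3.1) are nonnegative.

We use two classical bounds, in which $\chi$ depends only on the matrix $B$.

- **Hoffman [7].** If $P=\{z:Bz\le c\}$ is nonempty, then $\operatorname{dist}(x,P)\le\chi\|(Bx-c)_+\|$.
- **Dikin [5], Stewart [13].** If $B$ has full column rank and $\Omega$ is positive diagonal, the minimizer of $\|\Omega^{1/2}(Bp-c)\|$ satisfies $\|p\|\le\chi\|c\|$. By continuity, this extends to diagonal $\Omega\ge0$ with $B^T\Omega B$ nonsingular.

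Bounds that are uniform in the diagonal scaling have long been used in the analysis of affine scaling; see [15].

Fix $x^\circ\in\mathcal S$, and put $g^\circ=g(x^\circ)$ and $\mathcal F^\circ=\{x\in\mathcal F:\|x-x^\circ\|_\infty\le1\}$. In the next three lemmas, $x\in\operatorname{int}(\mathcal F)$ is sufficiently close to $x^\circ$ and $e=e(x)>0$. Constants may depend on $x^\circ$ but not on $\lambda$.

**Lemma 3.1.** *There is $\bar x\in\mathcal S\cap\mathcal F^\circ$ with $g(\bar x)=g^\circ$ such that $d=x-\bar x$ satisfies*

$$x+d\in\mathcal F^\circ,\qquad |d_i|\le|v_i(x)|\ \text{ for all }i,\qquad\|d\|\lesssim e^{1/3}.$$

*Proof.* Fix $z\in\operatorname{int}(\mathcal F^\circ)$ and let $A=H(z)$. Let $J$ index the components of $x^\circ$ that are at a bound. Consider the system

$$A(\bar x-x^\circ)=0,\qquad g^{\circ T}(\bar x-x^\circ)=0,\qquad \bar x_i\text{ lies between }x_i^\circ\text{ and }x_i\quad(i\in J).$$

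It is solved by $x^\circ$, and $x$ violates only the equations. Hoffman's bound gives a solution $\bar x$ with

$$\|d\|\lesssim\|A(x-x^\circ)\|+|g^{\circ T}(x-x^\circ)|=\|Ad\|+|g^{\circ T}d|.\tag{3.3}$$

In particular, $d$ is small and $\bar x\in\mathcal F^\circ$.

The affine function $(\bar x-x^\circ)^TH(\cdot)(\bar x-x^\circ)$ is nonnegative on $\mathcal F$ and vanishes at the interior point $z$. It therefore vanishes identically, and $H(\cdot)(\bar x-x^\circ)=0$ on $\mathcal F$. By (3.1) and (3.2), $\bar x\in\mathcal S$ and $g(\bar x)=g^\circ$.

If the selected bound of $x_i$ equals $x_i^\circ$, then $|d_i|\le|v_i|$ by construction. Otherwise $|v_i|$ is bounded away from zero, and the inequality holds because $d$ is small.

For $i\in J$, the component $d_i$ points away from the bound $x_i^\circ$. Hence there is a constant $r>0$ such that $x'=\bar x+w\in\mathcal F^\circ$, where $w=rd/\|d\|$. We may assume $2\|d\|\le r$, so $x+d\in\mathcal F^\circ$.

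It remains to bound $\|d\|$. Put $h=w^TH(\cdot)w$ and $\sigma=e/\|d\|^3$. We may assume $\sigma\le1$. By (3.1), $h(\bar x)$ and $h(x)$ are $\lesssim e/\|d\|^2$. Since $h$ is affine and nonnegative, $h(x)\ge(\|d\|/r)h(x')$. Thus $h(\bar x)+h(x')\lesssim\sigma$.

By symmetry of third derivatives, $\nabla h=(H(x')-H(\bar x))w$. The inequality $\|Hw\|^2\le\|H\|\,w^THw$ now gives $\|\nabla h\|\lesssim\sigma^{1/2}$, and then

$$\|Aw\|^2\lesssim h(z)\lesssim\sigma^{1/2}.$$

Also $0\le g^{\circ T}w\lesssim\sigma$ by (3.1). Multiplying (3.3) by $r/\|d\|$ yields $r\lesssim\sigma^{1/4}$, as required. □

The next estimate is the one that fails for the quartics of §4.

**Lemma 3.2.** *For all $\lambda>0$, $\|p(\lambda)\|\lesssim\|d\|$.*

*Proof.* Let $W=C+\lambda D^2$, a positive diagonal matrix. Use (3.2) and $H(x)=\frac12H(\bar x)+\frac12H(x+d)$ to write the equation for $p=p(\lambda)$ as

$$\tfrac12H(\bar x)\big(p+\tfrac32d\big)+\tfrac12H(x+d)\big(p+\tfrac12d\big)+W\big(p+W^{-1}g^\circ\big)=0.$$

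Write the Hessians at the vertices of $\mathcal F^\circ$ as $R_j^TR_j$. The matrices $H(\bar x)$ and $H(x+d)$ are convex combinations of these, with weights $\omega_j$ and $\omega_j'$, say. Hence $p$ minimizes

$$\sum_j\frac{\omega_j}2\big\|R_j(p+\tfrac32d)\big\|^2+\sum_j\frac{\omega'_j}2\big\|R_j(p+\tfrac12d)\big\|^2+\sum_iW_{ii}\Big(p_i+\frac{g_i^\circ}{W_{ii}}\Big)^2.$$

This is a weighted least squares problem with a fixed matrix of full column rank. Therefore $\|p\|\lesssim\|d\|+\|W^{-1}g^\circ\|$.

If $g_i^\circ\ne0$, then $g_i/g_i^\circ\ge1/2$, and optimality of $\bar x$ shows that $\bar x_i$ is the selected bound of $x_i$. Thus $W_{ii}\ge|g_i|/|d_i|$, and $|g_i^\circ|/W_{ii}\le2|d_i|$. □

**Lemma 3.3.** *For all $\lambda>0$, $-g^Tp(\lambda)\gtrsim e^{5/6}\|p(\lambda)\|$.*

*Proof.* By (3.1) and (3.2), $\|g-g^\circ\|\lesssim e^{1/2}$ and $d^TH(x)d\le6e$. Each $g_i^\circ d_i$ is nonnegative, so Lemma 3.1 gives

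$$d^TCd\le\sum_i|g_id_i|\le g^{\circ T}d+\|g-g^\circ\|\|d\|\lesssim e^{5/6},\qquad d^TD^2d\le\sum_i|d_i|\lesssim e^{1/3}.$$

Let $p=p(\lambda)$ and $\pi=-g^Tp=g^T(M+\lambda D^2)^{-1}g$. Convexity and the Cauchy–Schwarz inequality imply

$$e^2\le(g^Td)^2\le\pi\,d^T(M+\lambda D^2)d\lesssim\pi\,(e^{5/6}+\lambda e^{1/3}).$$

If $\lambda\le e^{1/2}$, then $\pi\gtrsim e^{7/6}\gtrsim e^{5/6}\|p\|$ by Lemmas 3.1 and 3.2. Otherwise $\pi\gtrsim e^{5/3}/\lambda$. Multiplying this by $\pi\ge\lambda\|Dp\|^2\gtrsim\lambda\|p\|^2$ gives the result. □

The proof is completed by the usual Łojasiewicz summation, as in [1].

**Theorem 3.4.** *Let $f$ be a polynomial of degree at most three that is convex on $\mathcal F$ and has a compact initial level set. For every exact-step method, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a minimizer.*

*Proof.* Assume that the run is infinite, so that $e_k>0$. By (2.4) and compactness of $\mathcal S$, Lemma 3.3 holds at all late iterates with one constant. Its inequality is positively homogeneous in $p$. It passes to the limit $\lambda\downarrow0$, and to $-D^{-2}g=\lim_{\lambda\to\infty}\lambda p(\lambda)$. Thus it holds for every late trial step $s_k$.

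A trial step does not go past the minimizer of $\psi$ along its direction, so $s_k^TM_ks_k\le-g_k^Ts_k$. If it is accepted, then

$$e_k-e_{k+1}\ge-\mu\psi_k(s_k)\ge-\tfrac\mu2g_k^Ts_k\gtrsim e_k^{5/6}\|s_k\|.$$

By concavity of the sixth root, $\|x_{k+1}-x_k\|\lesssim e_k^{1/6}-e_{k+1}^{1/6}$ for all large $k$. The right side is summable. □

## 4. Nonconvergence for convex quartics.

### 4.1. The implemented method.

Let $t\in\mathbb R^2$ and $0\le y\le b=1/8$. Define

$$A=\begin{pmatrix}10&0\\0&1\end{pmatrix},\qquad K=\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\qquad w=At,$$

$$f(t,y)=\tfrac12t^TAt+\epsilon^2y\,w^TKw+\epsilon^3y^2\|t\|^2.\tag{4.1}$$

On this function the Newton step nearly doubles the distance from $y$ to its selected bound, however small $t$ is. The Cauchy step switches the selected bound.

**Theorem 4.1.** *For all sufficiently small $\epsilon>0$, problem (4.1) is regular and has the following property. Run the implemented method with $\theta_l\ge1/2$ and $\Delta_0\ge1/2$ from any point with $f(x_0)<1/400$ and*

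$$\tfrac1{16}<w_2/w_1<\tfrac1{10},\qquad 0<b-y<b/4.\tag{4.2}$$

*Then every step is accepted, and $|y_{k+1}-y_k|>b/84$ infinitely often. With the rule (2.2), all limit points are strictly feasible.*

*Proof.* Constants in this proof are independent of $\epsilon$. We have

$$f_{tt}=A+O(\epsilon^2),\qquad f_{ty}=2\epsilon^2AKw+O(\epsilon^3\|t\|),\qquad f_{yy}=2\epsilon^3\|t\|^2.$$

For $t\ne0$, the Schur complement $\Sigma=f_{yy}-f_{ty}^Tf_{tt}^{-1}f_{ty}$ lies in $(0,2\epsilon^3\|t\|^2]$. Thus $f$ is convex on $\mathcal F$. Also $f\ge\|t\|^2/4$, so the problem is regular and $\|t_k\|<1/10$ throughout the run.

Let $U$ and $U^\perp$ consist of the nonzero multiples of $(1,m)$ and $(-m,1)$, respectively, with $1/20\le m\le1/5$. Since $1-2m-m^2>1/2$, the derivative $f_y$ is positive for $w\in U$ and negative for $w\in U^\perp$. In both cases $|f_y|\gtrsim\epsilon^2\|t\|^2$. Write $v$ for the $y$-component of the scaling vector, and let $z=b-y$.

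*The Newton step.* Let $w\in U\cup U^\perp$. Homogeneity in $t$ gives $f_t=f_{tt}t$ and $f_{ty}^Tt=2f_y$. The Newton equations reduce to

$$f_{tt}(t+p_t)=-f_{ty}p_y,\qquad(\Sigma+|f_y|/|v|)p_y=f_y.$$

Hence $|p_y|\le|v|$ and

$$p_y=(1-O(\epsilon))v,\qquad t+p_t=-2\epsilon^2p_y\big(Kw+O(\epsilon\|t\|)\big).\tag{4.3}$$

Since $\|Dp\|^2\le2\|t\|^2+b<1/4$, this step solves (2.1) when $\Delta\ge1/2$. Moreover, $\psi(p)=-\frac12t^TAt\,(1+O(\epsilon^2))$ and $\psi(\tau p)=(2\tau-\tau^2)\psi(p)$.

*The Cauchy step.* Let $w\in U$. The minimizer $c$ of $\psi$ along $-D^{-2}g$ satisfies

$$c_t=-\frac{w^Tw}{w^TAw}\,w+O(\epsilon^2\|t\|),\qquad 0<-c_y\lesssim\epsilon^2y.$$

It is strictly feasible and $\|Dc\|<1/2$, so it is the Cauchy step. The leading term of $A(t+c_t)$ is orthogonal to $w$. Its norm is $\gtrsim\|w\|$, because $U$ contains no eigenvector of $A$. Finally,

$$1\ge\frac{\psi(c)}{\psi(p)}=\frac{(1+m^2)^2}{(10+m^2)(0.1+m^2)}+O(\epsilon^2)\ge\frac34.$$

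If $\alpha^*[p]=\tau p$, it follows that $2\tau-\tau^2\le\rho^c\le8\tau/3$. Therefore

$$\tau p\text{ is chosen if }\tau\ge\tfrac1{18},\qquad c\text{ is chosen if }\tau\le\tfrac1{30}.\tag{4.4}$$

*Acceptance.* Each step used below has $|\psi(s)|\gtrsim\|t\|^2$ and Taylor remainder $O(\epsilon^2\|t\|^2)$. Thus $\rho^f=1+O(\epsilon^2)$. The step is accepted, and (2.3) keeps $\Delta\ge1/2$.

*The cycle.* We show that an iterate satisfying (4.2) returns to (4.2) in three stages.

1. While $w\in U$ and $z<b/4$, we have $v=y$. The stepsize to the boundary is $z/p_y\in[z/b,1.4z/b]$. Thus $p$ is truncated, with $z/(2b)\le\tau\le1.4z/b<0.35$. By (4.4), it can be chosen only if $z>b/42$. When chosen, it replaces $z$ by $(1-\theta)z\le z/2$ and changes $w_2/w_1$ by $O(\epsilon^2)$. At most four such steps occur in succession.

2. A Cauchy step follows. By (4.4), $z<b/9$ at that moment. The step increases $z$ by $O(\epsilon^2)$ and moves $w$ into $U^\perp$.

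3. Now $v=-z$, so the full Newton step is strictly feasible and is taken. It multiplies $z$ by a factor in $[3/2,2]$, leaving $z<b/4$. If $w$ was a multiple of $(-m,1)$, then by (4.3) its new slope is
$$\frac{1-m}{10(1+m)}+O(\epsilon).$$
The leading term lies in $[1/15,19/210]$, so (4.2) holds again.

A cycle without a truncated step multiplies $z$ by at least $3/2$. Hence truncated steps occur infinitely often, and each moves $y$ by $\theta z>b/84$.

These steps have $\|p\|\ge b/2$, so under (2.2) their factors $\theta$ are bounded away from one. No other step reduces $z$. Thus $z$ stays away from zero. □

Under (2.2), every limit point is therefore nondegenerate in the sense of [4], and the scaled model Hessian there has exactly one zero eigenvalue.

### 4.2. A cycle of full Newton steps.

The next example does not depend on the safeguards. It uses a self-similar orbit with a finite symmetry, a device also found in Mascarenhas's nonconvex counterexamples [9].

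**Theorem 4.2.** *For every method that prefers Newton steps and every $\Delta_0>0$, there are a regular quartic problem in six variables and a starting point for which all steps are full Newton steps and $\{x_k\}$ has exactly three limit points. All three are strictly feasible.*

*Proof.* Let $t\in\mathbb R^3$ and $y\in[0,1]^3$, with indices $0,1,2$ taken modulo three. Let $e_j$ be the unit vectors and $(\sigma y)_i=y_{i+1}$. Put $y^j=\sigma^{-j}y^0$, where

$$y^0=\tfrac18(3,5,4),\quad y^1=\tfrac18(4,3,5),\quad y^2=\tfrac18(5,4,3),\quad s=y^1-y^0=\tfrac18(1,-2,1).$$

For small $c>0$, let $\ell$ be the affine function that is constant along $(1,1,1)$ and satisfies

$$\ell(y^0)=-1,\qquad\ell(y^1)=-(1+c)(1+4c),\qquad\ell(y^2)=-(1+4c).$$

Then $\nabla\ell=O(c)$. Put $\gamma=\frac{16}3cs$ and $\vartheta=(\frac13,\frac23,\frac14)$. Let $q$ be the quadratic with $2q(y^2)=5+4c$, $\nabla q(y^0)=\gamma$, and diagonal Hessian $R$ given by

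$$R_{ii}s_i=(1-\vartheta_i)\gamma_i-c\,\partial_i\ell.\tag{4.5}$$

Note that $R_{ii}=\frac{16}3c(1-\vartheta_i)+O(c^2)$. Define

$$f(t,y)=\sum_{j=0}^2\big[t_j^2\,q(\sigma^jy)+t_jt_{j+1}\,\ell(\sigma^jy)\big]=\tfrac12t^TA(y)t.$$

Up to $O(c)$, the matrix $A(y)$ has diagonal entries $5$ and off-diagonal entries $-1$, so its eigenvalues are close to $3,6,6$. Also $f_{ty}=O(c\|t\|)$ and $f_{yy}\ge c\|t\|^2I$. The Schur complement is positive definite for $t\neq0$ and small $c$, so the problem is regular.

We claim that the Newton step from $(\tau e_0,y^0)$, $\tau>0$, leads to $(c\tau e_1,y^1)$. At the first point $f_y=\tau^2\gamma$. The $y$-part of $v$ is thus $(\frac38,-\frac38,\frac12)$, and $s_i/v_i=\vartheta_i$. The Newton equations for the claimed step are

$$cA(y^0)e_1+A'(y^0)[s]e_0=0,\qquad c\,\partial_i\ell-2\gamma_i+R_{ii}s_i+\vartheta_i\gamma_i=-\gamma_i.$$

The second is (4.5). The first holds because

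$$A(y^0)e_1=\big(\ell(y^0),\,2q(y^2),\,\ell(y^2)\big)=(-1,\,5+4c,\,-1-4c),$$

$$A'(y^0)[s]e_0=\big(2\gamma^Ts,\ \ell(y^1)-\ell(y^0),\ \ell(y^2)-\ell(y^1)\big)=c\,(1,\,-5-4c,\,1+4c).$$

Since $f(\sigma t,\sigma y)=f(t,y)$, the Newton iterates are $(c^k\tau e_k,y^k)$. Each step has $|\psi|\gtrsim\|t\|^2$ and Taylor remainder $O(c\|t\|^2)$, so $\rho^f=1+O(c)$. Lemma 2.2 applies when $c$ and $\tau$ are small. □

**Corollary 4.3.** *Fix an exact-step method that prefers Newton steps. Its iterates converge for all convex polynomial problems (1.1) of degree at most $r$ with compact level sets, and all strictly feasible starting points, if and only if $r\le3$.*

## 5. Polynomials of higher degree.

### 5.1. Two variables.

A convex polynomial in one variable is constant or has at most one minimizer. A counterexample therefore needs at least two variables. Consider

$$f(t,y)=25t^2-t^4+t^5y+t^8(2+y^2),\qquad t\in\mathbb R,\quad0\le y\le1.\tag{5.1}$$

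**Theorem 5.1.** *Problem (5.1) is regular, and no infinite run of the implemented method with $\theta_l\ge1/2$ converges on it. With the rule (2.2), the run is infinite whenever $t_0\ne0$ is sufficiently small, depending only on $\Delta_0$ and $\theta_l$.*

*Proof.* For $t\neq0$,

$$t^{-8}\det H=2f_{tt}-(5+16t^3y)^2=75-24t^2-120t^3y+(224-144y^2)t^6\ge9,$$

because $24t^2\le16+8t^6$ and $120|t|^3\le50+72t^6$. Hence $f_{tt}\ge9/2$, and the problem is regular.

Let $t\ne0$ be small, and let $\omega$ be the distance from $y$ to its selected bound. If $\lambda\ge0$ is the multiplier of (2.1), elimination of $p_t$ gives

$$\Big(f_{yy}-\frac{f_{ty}^2}{f_{tt}+\lambda}+\frac{|f_y|+\lambda}{\omega}\Big)p_y=\frac{f_{ty}f_t}{f_{tt}+\lambda}-f_y.\tag{5.2}$$

The first two terms in parentheses have sum in $[0,2t^8]$. Also $f_y=t^5+O(t^8)$, and the right side is at most $5|t|^5$ in modulus. Thus

$$|p_y|\le\frac{5|t|^5\omega}{|f_y|+\lambda}\le6\omega,\qquad|p_t|\le2|t|.\tag{5.3}$$

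The minimizer of $\psi$ along $-D^{-2}g$ is $c=-(1+O(t^8))(f_t,\omega f_y)/f_{tt}$, which is strictly feasible. Every trial step therefore has Taylor remainder $O(\min\{t^4,\Delta^3\})$, while $|\psi(s)|\gtrsim|t|\min\{|t|,\Delta\}$. So $\rho^f=1+O(|t|)$, uniformly in $\Delta$.

In an infinite run, $t_k\neq0$ and $t_k\to0$ by (2.4). By (2.3), $\Delta_k\ge\Delta_*$ for some $\Delta_*\in(0,1]$. Constants below may depend on $\Delta_*$.

If $\lambda>0$, then $\|Dp\|=\Delta$ gives $|p_y|\ge\Delta_*\omega/2$, and (5.3) gives $\lambda=O(|t|^5)$. For either value of the multiplier, zero or positive, the right side of (5.2) is thus $4t^5(1+O(t^2))$. So $p$ moves $y$ away from its selected bound, and

$$\tfrac12\Delta_*\omega\le|p_y|\le6\omega,\qquad t+p_t=-\tfrac4{25}t^3+O(t^4),\qquad t+c_t=-\tfrac4{25}t^3+O(t^4).\tag{5.4}$$

For small $t$ the Cauchy step is $c$. If $\alpha^*[p]=\tau p$, then $\rho^c=(2\tau-\tau^2)(1+O(t^2))$, so (4.4) holds here too. In particular, $|t_k|$ eventually decreases at least geometrically.

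Suppose that $\{y_k\}$ converges, and let $z_k=\min\{y_k,1-y_k\}$. A step along $p$ moves $y$ by at least $\Delta_*\omega/60$. Hence $\omega_k\to0$ along these iterations, and the late ones increase $z_k$. A Cauchy step gives $z_{k+1}\ge(1-O(|t_k|^5))z_k$. It follows that $\inf z_k>0$. Since $\omega_k\ge z_k$, only finitely many steps are along $p$.

All late steps are therefore Cauchy steps. By (5.4), $t_k$ alternates in sign, so the selected bound alternates and $\omega_k+\omega_{k+1}\to1$. Thus $\omega_k\le0.55$ infinitely often. At such an iteration the stepsize to the boundary along $p$ is at least $(1-\omega)/(6\omega)>1/9$. Then $\tau>1/18$, contradicting (4.4).

Finally, for small $t_0$ these estimates hold from the start, with $\Delta_*=\min\{\Delta_0,1/2\}$. By (5.4), neither $p$ nor $c$ leads to $t=0$. Under (2.2), a truncated step has $1-\tau\ge|t|/2$, so $|t+\tau p_t|\ge t^2/2-O(|t|^3)>0$. □

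### 5.2. Large limit sets.

Let $V\subseteq\{0,1\}^d$ be nonempty and let $0<\kappa<1$. Let $\nu$ be the distribution of $(1-\kappa)\sum_{j\ge0}\kappa^jw_j$, where the $w_j$ are independent and uniform in $V$. This is the stationary distribution of the random iteration $y\mapsto\kappa y+(1-\kappa)w$, known as the chaos game [2]. We construct a regular problem on which the Newton iterates imitate it.

Let $\xi=(t,z)\in\mathbb C\times\mathbb R=\mathbb R^3$ and $y\in[0,1]^d$. For $t\ne0$, write $t=\varrho e^{\mathrm i\phi}$ and $z=\zeta\varrho^2$. Choose a multiple $N\ge6$ of $|V|$, and let $L=4N$. Divide $\mathbb R/\pi\mathbb Z$ into the $N$ arcs with endpoints $j\pi/N$. Label them by elements of $V$, using each element equally often.

The $i$th component of the label changes at an even number of endpoints. Multiply the real linear forms in $t$ that vanish at those angles, a power of $|t|^2$, and a suitable sign. This gives a form $A_i(t)$ of degree $L-2$, with simple zeros in $\phi$, that is positive on arcs where the $i$th component is $0$ and negative on the others. Define

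$$Q_j=|t|^2+(j-\kappa)(z-|t|^2),\qquad a_i=A_iQ_L,\qquad r=|t|^{L+2}+|t|^{L-2}Q_{L+2}^2,$$

$$f=\frac12\|\xi\|^2+\frac{\operatorname{Re}t^{N+1}}{N^2-1}+\frac{z|t|^{2N}}{2N-1}+\Lambda\|\xi\|^{L+2}+\sum_{i=1}^d\Big(a_iy_i+\frac12ry_i^2\Big).\tag{5.5}$$

Put $G=f_{\xi\xi}$ and $J=f_{\xi y}$. Note that $f_{yy}=rI$.

**Lemma 5.2.** *For sufficiently large $\Lambda$, problem (5.5) is regular, and $H>0$ where $t\ne0$.*

*Proof.* We have $\|J\|\lesssim|t|^{L-3}(1+\|\xi\|)^4$ and $r\ge|t|^{L+2}$. Hence $\|JJ^T\|/r\lesssim\|\xi\|+\|\xi\|^L$. The $\xi$-Hessians of the second, third, and last terms of (5.5) obey the same bound, with constants independent of $\Lambda$. The other two terms contribute at least $(1+\Lambda\|\xi\|^L)I$.

For large $\Lambda$ we obtain $G-JJ^T/r\ge I/2$ where $t\ne0$. By continuity, $H\ge0$ and $G\ge I/2$ on $\mathcal F$. Finally, $f$ and $g$ vanish at $\xi=0$. □

Fix such a $\Lambda$, and let

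$$\mathcal U=\{0<\varrho<\varrho_*,\quad|\zeta-1|<\varrho^{1/2},\quad\varrho^{1/4}<y_i<1-\varrho^{1/4}\text{ for all }i\}.$$

A superscript $+$ denotes the Newton iterate, and $s=y^+-y$. Below, $v$ and $C$ refer to the $y$-components.

**Lemma 5.3.** *For small $\varrho_*$, the Newton iteration maps $\mathcal U$ into itself, with $\rho^f=1+O(\varrho)$ and $|s_i|\le|v_i|$. With $\gamma=f_y/r$ and $\Gamma_i=|\gamma_i|/|v_i|$,*

$$s_i=-(1-\kappa)\frac{\Gamma_i}{1+\Gamma_i}v_i+O(\varrho^{1/2}),\tag{5.6}$$

$$(\log\varrho^+,\phi^+,\zeta^+)=(N\log\varrho,\,-N\phi,\,1)+\varrho^{N-1}E(\varrho,\phi,\zeta,y,s),\tag{5.7}$$

*where $E$ and its first derivatives are bounded. As a function of $(\log\varrho,\phi,\zeta,y)$, the step $s$ is locally Lipschitz with constant $O(\varrho^{-3})$.*

*Proof.* With $h=G\xi-f_\xi$, the Newton equations are

$$G\xi^+=h-Js,\qquad J^T\xi^++(rI+C)s=J^T\xi-f_y.\tag{5.8}$$

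A term $P$ of $f$ that is homogeneous of degree $j$ in $\xi$ contributes $(j-2)P_\xi$ to $h$. Thus, on $\mathcal U$,

$$h=\big(\bar t^{\,N}+O(\varrho^{2N+1}),\ \varrho^{2N}+O(\varrho^{3N})\big),\qquad J=O(\varrho^{L-2}).$$

The $tt$, $tz$, and $zz$ blocks of $G-I$ are $O(\varrho^{N-1})$, $O(\varrho^{2N-1})$, and $O(\varrho^{3N})$. Eliminating $\xi^+$ gives

$$(I+\operatorname{diag}(\Gamma)-R)s=-(1-\kappa)\gamma+\delta,\tag{5.9}$$

where $R=J^TG^{-1}J/r=O(\varrho^{L-6})$ and $\delta=(J^T\xi-\kappa f_y-J^TG^{-1}h)/r$.

Each of $a_i$ and $r$ has the form $P=\varrho^jT(\phi)\Pi(\zeta)$, with $j=L$ or $L+2$, and

$$\xi^T\nabla P=\varrho^jT(\phi)\big(j\Pi-\zeta\Pi'\big).$$

The definition of $Q_j$ ensures that $\Pi'(1)=(j-\kappa)\Pi(1)$ and $\Pi(1)\ne0$. Hence $\xi^T\nabla P=(\kappa+O(|\zeta-1|))P$. Since $|a_i|/r\le1+|\gamma_i|$ and $J^TG^{-1}h/r=O(\varrho^{N-4})$, we get

$$|\delta_i|\lesssim\varrho^{1/2}(1+\Gamma_i).$$

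Divide row $i$ of (5.9) by $1+\Gamma_i$ and use $\gamma_i=\Gamma_iv_i$. This shows that $s$ is bounded and proves (5.6).

The first equation of (5.8) now gives

$$t^+=\bar t^{\,N}(1+O(\varrho^{N-1})),\qquad z^+=\varrho^{2N}(1+O(\varrho^{N-1})).$$

The entries of $G,h,J$ are polynomials in $\varrho,\cos\phi,\sin\phi,\zeta,y$. With $s$ treated as a bounded independent variable, these relative errors are therefore $\varrho^{N-1}$ times functions that are smooth up to $\varrho=0$. This proves (5.7).

By (5.6), $|s_i|\le|v_i|$, and $y_i^+$ has distance at least $\kappa\varrho^{1/4}-O(\varrho^{1/2})$ from both bounds. Together with (5.7), this proves the invariance of $\mathcal U$. The Taylor remainder is $O(\varrho^3)$ and the model decrease is $\frac12\varrho^2(1+O(\varrho))$, so $\rho^f=1+O(\varrho)$.

Finally, $\gamma$, $\delta$, and $R$ are $\varrho^{-2}$ times functions that are smooth up to $\varrho=0$, and

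$$\Gamma_i=\frac{\max\{\gamma_i,0\}}{y_i}+\frac{\max\{-\gamma_i,0\}}{1-y_i}.$$

The coefficients of (5.9) thus have local Lipschitz constants $O(\varrho^{-3})$. Both $s$ and the inverse of the matrix in (5.9) are bounded, which gives the last assertion. □

**Theorem 5.4.** *Fix $V$, $\kappa$, $\Delta_0>0$, and a method that prefers Newton steps. There are a regular problem on $\mathbb R^3\times[0,b]^d$ and a nonempty open set of starting points from which all steps are full Newton steps and $\|\xi_{k+1}\|=O(\|\xi_k\|^6)$. For almost every starting point in that set, the empirical distributions of $\{y_k/b\}$ converge weakly to $\nu$, and the set of its limit points is the support of $\nu$.*

*Proof.* By Lemmas 2.2, 5.2, and 5.3, it suffices to prove the last assertion for the Newton iteration on $\mathcal U$ with $b=1$.

Fix $\varrho_0,\zeta_0,y_0$, and regard the iterates as locally Lipschitz functions of $\phi_0\in\mathbb R$, lifting the angles by (5.7). Primes denote derivatives, which exist almost everywhere. Let

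$$B_k=\max\{|(\log\varrho_k)'|,\ |\phi_k'|,\ |\zeta_k'|,\ \varrho_k\|y_k'\|\}.$$

Lemma 5.3 gives $\|s_k'\|\lesssim\varrho_k^{-4}B_k$. Since $N\ge6$, it follows that

$$B_{k+1}\le(N+O(\varrho_k))B_k,\qquad|\phi_{k+1}'+N\phi_k'|\lesssim\varrho_kB_k.$$

For small $\varrho_*$ we obtain $B_k\le2N^k$, and the derivative of $\phi_k/(-N)^k$ lies in $[1/2,3/2]$. By (5.7), these functions converge uniformly to a bi-Lipschitz function $\Theta(\phi_0)$, and

$$\phi_k=(-N)^k\Theta+O(\varrho_k).$$

By Fubini's theorem, it is enough to prove the assertion for almost every value of $\Theta$.

Multiplication by $-N$ maps each arc affinely onto $\mathbb R/\pi\mathbb Z$. For uniform $\Theta$, the labels $w_k$ of the arcs containing $(-N)^k\Theta$ are therefore independent and uniform in $V$. By the Borel–Cantelli lemma, almost surely these angles eventually have distance at least $k^{-2}$ from all endpoints.

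Since $\varrho_k$ decreases doubly exponentially, $\phi_k$ eventually lies in the same arc, and $|A_i(e^{\mathrm i\phi_k})|\gtrsim k^{-2}$. Hence $|\gamma_i|\to\infty$, and $\gamma_i$ has the sign of $A_i$. Thus $v_k=y_k-w_k$ for large $k$, and (5.6) becomes

$$y_{k+1}=\kappa y_k+(1-\kappa)w_k+o(1).$$

Consequently $y_k-(1-\kappa)\sum_{j<k}\kappa^jw_{k-1-j}\to0$, and all limit points lie in the support of $\nu$.

Almost surely, every finite word occurs in $\{w_k\}$ with its expected frequency. The last $j$ labels determine the preceding sum to within $O(\kappa^j)$. The empirical distributions therefore converge to $\nu$, and every point of its support is a limit point. □

For $V=\{0,1\}^d$ and $\kappa=1/2$, the measure $\nu$ is uniform on the cube, so every minimizer is a limit point. For $V=\{0,1\}$ and $\kappa=1/3$, the limit set is the Cantor set. For three vertices of a square and $\kappa=1/2$, it is the Sierpiński triangle.

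## 6. Conclusions.

For exact-step methods that prefer Newton steps, the nonsingularity hypothesis of [4] is unnecessary for convergence on convex polynomials of degree at most three, and this range cannot be enlarged. From degree four on, convexity, quadratic growth, and nondegeneracy of all limit points together do not ensure convergence of the iterates. The objective values still converge in every example, but the steps do not tend to zero.

The examples assume exact arithmetic, leave some variables unbounded, and are only claimed to be convex on the feasible region. We have not shown that the cycle in Theorem 4.2 is stable. For the implemented method with $\theta_l\ge1/2$, the least degree of a two-variable counterexample lies between four and ten, and we do not know its value.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

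[2] M. F. Barnsley, *Fractals Everywhere*, Academic Press, Boston, 1988.

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Programming, 195 (2022), pp. 553–603.

[4] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[5] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemi, 12 (1974), pp. 54–60.

[6] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, *Regularized Newton methods for convex minimization problems with singular solutions*, Comput. Optim. Appl., 28 (2004), pp. 131–147.

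[9] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Programming, 147 (2014), pp. 253–276.

[10] R. D. C. Monteiro and Y. Wang, *Trust region affine scaling algorithms for linearly constrained convex and concave programs*, Math. Programming, 80 (1998), pp. 283–313.

[11] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for C² functions*, arXiv:2303.00096.

[12] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404.

[13] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[14] J. Sun, *A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions*, Math. Programming, 60 (1993), pp. 69–79.

[15] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Math. Programming, 56 (1992), pp. 301–319.
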